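# What the tracked zone alone can enforce in economic model predictive control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much of the behavior of a nominal economic model predictive controller (EMPC) can be dictated by its tracked zone when the model, the economic cost and the form of the distance penalty are fixed. We consider real-analytic plants with independent inputs, fewer inputs than states, and a robust control invariant set with a margin. A zone can impose every feasible open requirement on the safe inputs, outside a set of states of arbitrarily small volume, if and only if almost no state has a one-step reachable surface that overlaps another one or itself. Under this condition, and a controllability and regularity assumption on the terminal steady state, one zone makes the EMPC approximate a given safe feedback law for every economic cost, provided that the horizon and penalty weights are large enough. Robust invariance is preserved. For i.i.d. disturbances with bounded transition densities, a suitable zone then brings the average cost arbitrarily close to that of the best safe causal controller. Under a first-order twisting condition, cells of side $r$ leave an exceptional set of volume $O(1/\log(1/r))$, and this rate is sharp when there is one input fewer than states. A standard chemical reactor is twisting on an explicit operating region when sampled exactly, while its Euler discretization fails the criterion.

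**Keywords:** Predictive control; zone tracking; robust control invariant sets; average performance; Venetian blinds.

## 1 Introduction

EMPC with zone tracking adds to an economic cost a penalty on the distance between the predicted state and a set [1]. Decardi-Nelson and Liu [2] proposed to handle disturbances by redesigning this set while keeping the nominal prediction model. They assemble a robust control invariant economic zone from grid cells and adjust its size with a scalar risk factor. Their simulations show that the closed-loop average cost depends on this choice. The approach was applied to carbon capture in [3], and another modification of the target zone was studied in [4].

These works consider particular families of zones. A natural question is what can be achieved when the zone is allowed to be any set. A deterministic MPC can reproduce an optimal stochastic policy if its costs are redesigned [5, 6], and the prediction models with this property are characterized in [7]. A zone appears to be a much weaker design variable. It only accepts or rejects a predicted state, without regard to the state and input that produced it. A point placed in the zone for the benefit of one state becomes available to a continuum of other states, for which it may be the wrong successor.

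We show that this limitation can be overcome by the curvature of the plant, and we determine exactly when. The zones we use are built from Venetian blinds. This construction underlies the covering and prescribed projection theorems of Davies [8] and Falconer [9], and Csörnyei [10] extended the former to arbitrary measures. Qualitative nonlinear versions in the plane were proved in [11, 12] and used in [13] to classify analytic curve families that admit Nikodym sets. We also borrow the comparison of curved and flat projections at small scales (see [14]) and Córdoba's overlap argument [15]. Our logarithmic rate is the one known for planar Kakeya sets [15, 16]. The control problem requires arbitrary dimensions, a usable input at every state and a finite cell size, so we prove the geometric statements we need in full.

For the class of plants described in Section 2, the contributions are:

- A necessary and sufficient condition for zones to enforce all specifications on the input (Theorem 1).
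- A logarithmic bound in terms of the cell size for twisting plants, with a matching lower bound when there is one input fewer than states (Theorem 2).
- Under the condition of Theorem 1 and a steady-state assumption, a closed-loop version for the controller of [2], including its soft penalty and terminal equality constraint (Theorem 3).
- For i.i.d. disturbances with bounded transition densities, near-optimal average cost in the same setting (Theorem 4).
- A proof that the reactor of [2], sampled exactly at the step size used there, is twisting on an explicit region (Proposition 5).

Section 2 formulates the problem. Section 3 describes the controller and the construction of the zone. Section 4 contains the analysis, Section 5 treats the reactor, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Notation

The Euclidean norm is $|\cdot|$. The maximum norm and its induced matrix norm are $\|\cdot\|$. Lebesgue measure is denoted by $\operatorname{vol}$, and all measures are Borel. An $r$-cell in $\mathbb R^D$ is a cube $r(i+[0,1]^D)$ with $i\in\mathbb Z^D$. We write $p(x,u)=x$ for the projection of a state–input pair onto its state. Sets of pairs and sets of current states are called open relative to their constraint sets, while $\operatorname{int}$ denotes the Euclidean interior.

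### 2.2 System description and control problem formulation

Consider the system

$$x(n+1)=f(x(n),u(n),w(n)),\tag{1}$$

with constraints $x\in\mathbb X\subset\mathbb R^{n_x}$ and $u\in\mathbb U\subset\mathbb R^{n_u}$, and disturbance $w\in\mathbb W$. The nominal model is $F(x,u)=f(x,u,0)$, and the economic stage cost is $\ell_e(x,u)$. A set $\mathbb X_e$ inside the target zone $\mathbb X_t\subset\mathbb X$ is given.

**Assumption 1 (Constraints and continuity).** The sets $\mathbb X,\mathbb X_e,\mathbb U,\mathbb W$ are compact, $0\in\mathbb W$, and $\mathbb U$ is convex with nonempty interior. The functions $f$ and $\ell_e$ are continuous, and $1\le n_u<n_x$.

**Assumption 2 (Robust invariance with a margin).** There is a nonempty open subset $O$ of $\mathbb R^{n_x}$, contained in $\mathbb X_e$, such that

$$\mathbb A=\{(x,u)\in\mathbb X_e\times\mathbb U:F(x,u)\in O\}$$

satisfies $p(\mathbb A)=\mathbb X_e$ and $f(\mathbb A\times\mathbb W)\subset\mathbb X_e$.

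Pairs in $\mathbb A$ are called *safe*, and so are controllers that use only such pairs. For example, if $f=F+w$ and $O=\{z:z+\mathbb W\subset\operatorname{int}\mathbb X_e\}$, the safe inputs are those that place every possible successor in the interior of $\mathbb X_e$. All preimages below are taken in $\mathbb A$.

**Assumption 3 (Regularity).** On a Euclidean neighborhood of $\mathbb A$, the map $F$ is real-analytic and $\partial_uF$ has rank $n_u$.

**Definition 1 (Specifications and zones).** A *specification* is an open set $G\subset\mathbb A$ with $p(G)=\mathbb X_e$. A *zone* is a nonempty compact set $Z\subset O$. For an open set $G\subset\mathbb A$, we say that $Z$ *supports* $G$ on $C$ if

$$C\subset p\big(G\cap F^{-1}(Z)\big).$$

We omit "on $C$" when $C=\mathbb X_e$. The *failure set* is the compact set

$$E(Z,G)=p\big(F^{-1}(Z)\setminus G\big).$$

If $Z$ supports $G$, every state can be sent into $Z$ by an input that meets the specification. Outside the failure set, no other input leads into $Z$. The basic example of a specification is

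$$G_{\kappa,\eta}=\{(x,u)\in\mathbb A:|u-\kappa(x)|<\eta\},\tag{2}$$

where $\kappa$ is a continuous safe feedback law and $\eta>0$.

Our first objective is to find a supporting zone with a small failure set. Our second objective, for random disturbances, is to minimize

$$J=\limsup_{T\to\infty}\ \sup_{x(0)\in\mathbb X_e}\frac1T\,\mathbb E\sum_{n=0}^{T-1}\ell_e(x(n),u(n)).\tag{3}$$

We denote by $J^*$ the infimum of (3) over all safe causal controllers, which may be randomized and history dependent.

## 3 EMPC with a designed zone

### 3.1 Design of the EMPC

We use the optimization problem of [2] with tracked zone $Z$ and a given nominal steady state $(x_s,u_s)$:

$$\begin{aligned}
\min_{v(0),\dots,v(N-1)}\quad&\sum_{k=0}^{N-1}\big[\ell_e(z(k),v(k))+\ell_z(z(k))\big]\\
\text{s.t.}\quad&z(k+1)=F(z(k),v(k)),\quad z(k)\in\mathbb X,\quad v(k)\in\mathbb U,\\
&z(0)=x(n),\quad z(N)=x_s,
\end{aligned}\tag{4}$$

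where

$$\ell_z(z)=\min_{y\in Z}\big(c_1\|z-y\|_1+c_2|z-y|^2\big),\qquad c_1,c_2\ge0.$$

The first input of a global minimizer is applied, with ties resolved by any measurable rule. In [2] the tracked zone is the invariant set itself. Here $\mathbb X_e$ is the set to be kept invariant, and the tracked zone is a subset of it.

### 3.2 Construction of the zone

#### 3.2.1 Shared states

By Assumption 3, the nominal successors of a state form an immersed $n_u$-dimensional surface near each safe pair. A zone cannot distinguish two such surfaces where they coincide.

**Definition 2 (Shared states).** Two safe pairs $(x,u)$ and $(x',u')$ *overlap* if $F(x,u)=F(x',u')$ and the maps $F(x,\cdot)$ near $u$ and $F(x',\cdot)$ near $u'$ parametrize the same germ of a surface. A state $x$ is *shared* if a safe pair $(x,u)$ overlaps a different safe pair $(x',u')$ with $u,u'\in\operatorname{int}\mathbb U$. The set of shared states is denoted by $S$.

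To tell other surfaces apart, we define the *lifts*

$$F_0=F,\qquad F_{k+1}=(F_k,\Pi_k),$$

where $\Pi_k(x,u)$ is the orthogonal projector onto the range of $\partial_uF_k(x,u)$. Each $F_k$ is an analytic map into a Euclidean space, and $\partial_uF_k$ has rank $n_u$.

**Definition 3 (Twisting plants).** The plant is *twisting* if $F_1$ is injective on $\mathbb A$ and is an immersion at every point of $\mathbb A$.

For a twisting plant, the successor and the tangent plane through it determine the state and the input. In particular, $S=\emptyset$.

#### 3.2.2 Computing the zone

The building block is a set that meets all nearby planes of certain directions and very few planes of other directions. Let $m=n_u$ and $d\ge1$, and write points of $\mathbb R^{d+m}$ as $(a,b)\in\mathbb R^d\times\mathbb R^m$. For a $d\times m$ matrix $M$, put $P_M=\{(Mb,b):b\in\mathbb R^m\}$. An $m$-dimensional subspace is called *steep* unless it equals some $P_M$ with $\max_{i,j}|M_{ij}|<1$.

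**Algorithm 1: Construction of a blind**

*Input:* $d$, $m$ and an integer $\nu\ge2$. *Output:* a compact set $H\subset\mathbb R^{d+m}$.

1. Put $K=4dm\nu$. Form $m\times d$ matrices $A_0=0,A_1,\dots,A_K$ by traversing, for each matrix unit $e_je_i^\top$ in turn, the path $0\to e_je_i^\top\to-e_je_i^\top\to0$ in steps of size $1/\nu$.
2. Put $l_k=((1+1/\nu)/2)^k$. A *slat* of generation $k$ with center $y$ is the set $y+\{(a,A_ka):\|a\|\le l_k\}$. Start with the slat of generation $0$ centered at the origin.
3. For $k=0,\dots,K-1$, replace each slat with center $y$ by the $2^d$ slats of generation $k+1$ with centers $y+(a,A_ka)$, $a\in\{\pm l_k/2\}^d$.
4. Return the union $H$ of the slats of generation $K$.

For a twisting plant, the zone is obtained by placing copies of $H$, scaled by $\sqrt r$, across the desired parts of the reachable surfaces and covering them with $r$-cells. In general, the same operation is first carried out on a sufficiently high lift and then repeated on each lower one.

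**Remark 1.** If $F(x,u)=\phi(x)+Bu$ with a constant matrix $B$, almost every state in $\operatorname{int}\mathbb X_e$ is shared. Indeed, the analytic map $x\mapsto\phi(x)\bmod\operatorname{range}B$ has locally constant rank, smaller than $n_x$, outside a null set. Nearby states in one of its fibers have overlapping reachable surfaces. The enforcement established below is therefore a nonlinear phenomenon.

## 4 Enforcement and closed-loop analysis

Assumptions 1–3 hold throughout this section. The following two assumptions are needed only for the closed-loop results.

**Assumption 4 (Steady state).** The steady state satisfies $(x_s,u_s)\in O\times\operatorname{int}\mathbb U$ and has a controllable linearization. The Jacobian of $F$ has rank $n_x$ at every safe pair mapped to $x_s$. For some $N_1$, every point of $O$ can be steered to $x_s$ in $N_1$ nominal steps, with inputs in $\mathbb U$ and without leaving $O$.

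**Assumption 5 (Random disturbances).** The disturbances are i.i.d. For every safe pair, $f(x,u,w)$ has a density bounded by a common constant $\Lambda$.

We first show that the lifts detect overlap.

**Proposition 1.** *Two safe pairs overlap if and only if every $F_k$ takes the same value at both.*

*Proof.* The lifts are unchanged by reparametrizing a surface, which proves necessity.

Conversely, suppose that all lifts agree. The two germs have a common point and tangent plane, so both can be parametrized by the orthogonal coordinate $b$ along that plane. Let $\phi_k(b)$ be the $k$th lift of either germ in this parameter. Let $L_k$ be the linear map that reads off $b$. Since $L_k\partial_b\phi_k=I$,

$$\partial_b\phi_k=\Pi_kL_k^\top(L_k\Pi_kL_k^\top)^{-1}.$$

The right side is a smooth function of $\phi_{k+1}$, and it is the same function for both germs. By induction and the chain rule, each derivative of $\phi_0$ of order $k$ is a common function of $\phi_k$. The two germs thus have the same Taylor series, and analyticity shows that they coincide. ∎

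It follows that overlap is a closed relation on $\mathbb A$. The remaining conditions in Definition 2 are open, so $S$ is $\sigma$-compact and hence measurable.

The next proposition gives the properties of the blind.

**Proposition 2.** *For small $s>0$, let $\nu$ be the largest integer with $2^{-4dm\nu}/\nu\ge s$. The output $H$ of Algorithm 1 lies in $[-3,3]^{d+m}$ and has the following properties.*

*(a) The plane $(a,0)+P_M$ meets $H$ whenever $\|a\|\le1$ and $\|M\|\le1/2$.*

*(b) For every steep $P$ and every $L\ge1$, the set*

$$Y_{P,L}=\{y:\|y\|\le L,\ \operatorname{dist}(y,H+P)\le Ls\}$$

*has volume at most $c/\log(1/s)$, where $c$ depends only on $d,m,L$.*

*Proof.* We have $\|A_k\|\le1$, $\|A_{k+1}-A_k\|=1/\nu$ and $l_{k+1}\le3l_k/4$. A slat of generation $k$ is the union of $2^d$ pieces of half its size, each concentric with one of its children. Comparing the parameter $a$ on a child with $a/(1+1/\nu)$ on the corresponding piece shows that the child lies within $l_k/\nu$ of its parent. Summing over generations gives

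$$H\ \text{lies within distance }4l_k/\nu\text{ of the slats of generation }k,\tag{5}$$

in the maximum norm. The case $k=0$ proves the stated inclusion.

For (a), put $\pi(a,b)=a-Mb$. Then

$$\|(I-MA_{k+1})^{-1}(I-MA_k)\|\le1+\|(I-MA_{k+1})^{-1}\|\,\|M\|/\nu\le1+1/\nu.$$

Thus the image under $\pi$ of each piece is contained in the image of the corresponding child. By induction, $\pi(H)\supset[-1,1]^d$, which is (a).

For (b), we first find $a\ne0$ and a matrix $A$ on the path of Step 1 such that $(a,Aa)\in P$. If $P$ is not a graph over $b$, it contains a nonzero vector $(a,0)$, and we take $A=0$. Otherwise $P=P_M$ with some $|M_{ij}|\ge1$, and we take $a=Me_j$ and $A=e_je_i^\top/M_{ij}$.

Choose $k$ with $\|A_k-A\|\le1/\nu$, and let $\Pi$ be the orthogonal projection onto $P^\perp$. The linear map $a'\mapsto\Pi(a',A_ka')$ has norm $O(1)$ and smallest singular value $O(1/\nu)$. Each slat of generation $k$ therefore projects into a box with one side $O(l_k/\nu)$ and $d-1$ sides $O(l_k)$.

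Since $s\le l_k/\nu$, property (5) shows that $\Pi(Y_{P,L})$ is covered by $2^{dk}$ such boxes, with constants depending on $L$. Their total volume is $O((2^kl_k)^d/\nu)=O(1/\nu)$, because $2^kl_k\le e^{4dm}$. The integer $\nu$ is comparable to $\log(1/s)$, so integration along $P$ proves (b). ∎

The following proposition turns separation by one lift into separation by the lift below it, at most states.

**Proposition 3.** *Fix $k\ge0$. Let $G\subset\mathbb A$ be open and $B\subset\mathbb A$ compact, with $F_{k+1}(G)\cap F_{k+1}(B)=\emptyset$. Let $C\subset p(G)$ be compact, and let $\Omega\supset F_k(G)$ be open. There are $c,r_0>0$ such that, for every $r<r_0$ and every probability measure $\mu$ on $\mathbb X_e$, some finite union $Z\subset\Omega$ of $r$-cells satisfies*

$$C\subset p\big(G\cap F_k^{-1}(\operatorname{int}Z)\big),\qquad
\mu\big(p(B\cap F_k^{-1}(Z))\big)\le\frac{c}{\log(1/r)},\qquad
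\operatorname{vol}Z\le c\sqrt r.\tag{6}$$

*Proof.* By compactness and finite unions, it suffices to treat a neighborhood of one point $x_0\in C$. Choose $u_0\in\operatorname{int}\mathbb U$ with $(x_0,u_0)\in G$.

*Coordinates.* Take coordinates $(a,b)\in\mathbb R^d\times\mathbb R^m$ in the target space of $F_k$, with origin $F_k(x_0,u_0)$, in which the range of $\partial_uF_k(x_0,u_0)$ is $\{a=0\}$. The compact set $F_{k+1}(B)$ omits $F_{k+1}(x_0,u_0)$. After multiplying the coordinate $a$ by a large constant, we therefore have a neighborhood $V\subset\Omega$ of the origin such that the range of $\partial_uF_k$ is steep at every point of $B\cap F_k^{-1}(V)$. This change of coordinates affects only constants.

The implicit function theorem gives $\rho>0$ with $[-3\rho,3\rho]^{d+m}\subset V$ and the following property. For $x\in\mathbb X_e$ near $x_0$ and $\|b\|\le2\rho$, there is an input $v(x,b)$ such that

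$$(x,v(x,b))\in G,\qquad F_k(x,v(x,b))=(g(x,b),b),\qquad\|g\|\le\rho,\qquad\|\partial_bg\|\le\tfrac12.$$

The second derivatives of $g$ are uniformly bounded.

*Random placement.* Put $s=\sqrt r$ and take $H$ from Proposition 2. Draw $a_0$ and $b_0$ independently and uniformly from $[0,s]^d$ and $[-\rho,\rho]^m$. Define the set of anchors

$$\Gamma=\{(a,b_0):a\in a_0+s\mathbb Z^d,\ \|a\|\le2\rho\}.$$

For every Borel set $Y$,

$$\mathbb E\,\#(\Gamma\cap Y)\le s^{-d}(2\rho)^{-m}\operatorname{vol}Y.\tag{7}$$

Let $Z$ consist of all $r$-cells that meet the closed $L_0r$-neighborhood of $\Gamma+sH$, where $L_0$ is a large constant. This neighborhood lies in $\operatorname{int}Z$. For small $r$, the set $Z$ lies in $V$ and in a bounded slab $\|b-b_0\|=O(s)$. This proves the volume bound.

*Covering.* For $x$ near $x_0$, choose an anchor $y=(a,b_0)$ with $\|a-g(x,b_0)\|\le s$. By Proposition 2(a), the tangent plane to the graph of $g(x,\cdot)$ at $b_0$ meets $y+sH$ at a point with $\|b-b_0\|\le3s$. At this value of $b$, the graph is within $O(s^2)$ of its tangent plane. It therefore meets $\operatorname{int}Z$ if $L_0$ is large enough. This proves the first assertion of (6) for every outcome of the draw.

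*Unwanted intersections.* Fix any $x\in\mathbb X_e$. Partition $\mathbb U$ into $O(s^{-m})$ pieces of diameter at most $s$. In each piece where this is possible, select $u_i$ with $(x,u_i)\in B\cap F_k^{-1}(V)$. Put $y_i=F_k(x,u_i)$, and let $P_i$ be the steep range of $\partial_uF_k(x,u_i)$. These choices do not depend on the draw.

Suppose that $(x,u)\in B\cap F_k^{-1}(Z)$, with $u$ in the $i$th piece. Taylor's formula and the definition of $Z$ give

$$y_i+\xi=y+sy'+O(s^2)$$

for some $\xi\in P_i$ of size $O(s)$, some $y\in\Gamma$ and some $y'\in H$. Hence $\Gamma$ meets $y_i-sY_{P_i,L}$, for a constant $L$ independent of $x$ and $r$. By (7) and Proposition 2(b),

$$\Pr\{x\in p(B\cap F_k^{-1}(Z))\}=O\!\left(s^{-m}s^{-d}\frac{s^{d+m}}{\log(1/s)}\right)=O\!\left(\frac1{\log(1/r)}\right).$$

Integrating with respect to $\mu$ shows that some outcome satisfies the second assertion of (6). ∎

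We now descend through the lifts.

**Proposition 4.** *Let $G\subset\mathbb A$ be open, let $C\subset p(G)$ be nonempty and compact, and let $\Omega$ be open with $F(G)\subset\Omega\subset O$. For every finite measure $\mu$ on $\mathbb X_e$ and every $\epsilon>0$, some finite union of cells $Z\subset\Omega$ supports $G$ on $C$ and satisfies*

$$\operatorname{vol}Z<\epsilon,\qquad\mu(E(Z,G))<\mu(S)+\epsilon.$$

*Proof.* Since $p$ is an open map and $C$ is compact, there is an open set $\Omega'$ with compact closure in $\Omega$ such that $G'=G\cap F^{-1}(\Omega')$ satisfies $C\subset p(G')$. The set $B=F^{-1}(\overline{\Omega'})\setminus G$ is compact, and

$$E(Z,G)=p(B\cap F^{-1}(Z))\quad\text{whenever }Z\subset\Omega'.\tag{8}$$

Choose an open set $V\supset S$ with $\mu(V)<\mu(S)+\epsilon/2$, and put $B'=B\setminus p^{-1}(V)$. No pair in $B'$ overlaps a pair $e\in G'$ that has an interior input. Otherwise, a small displacement along the common germ would make both inputs interior, and the state of the first pair would belong to $S$.

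For such an $e$, the compact sets $\{e'\in B':F_k(e')=F_k(e)\}$ decrease with $k$. Their intersection is empty by Proposition 1, so one of them is empty. By continuity, the corresponding lift separates a neighborhood of $e$ from $B'$. Finitely many of these neighborhoods project onto a cover of $C$. We obtain $k\ge1$ and an open set $G_k\subset G'$ such that, with $B_k=B'$,

$$C\subset p(G_k),\qquad F_k(G_k)\cap F_k(B_k)=\emptyset.\tag{9}$$

For $j=k-1,\dots,0$, apply Proposition 3 to $F_j$, $G_{j+1}$ and $B_{j+1}$ with a sufficiently small cell size. This gives a set $Z_j$ for which $p(B_{j+1}\cap F_j^{-1}(Z_j))$ lies in an open set $V_j$ with $\mu(V_j)<\epsilon/(2k)$. Define

$$G_j=G_{j+1}\cap F_j^{-1}(\operatorname{int}Z_j),\qquad B_j=B_{j+1}\setminus p^{-1}(V_j).$$

Then $F_j(G_j)\subset Z_j$ and $F_j(B_j)\cap Z_j=\emptyset$, so (9) holds with $j$ in place of $k$.

At the last step, require also that $Z_0\subset\Omega'$ and $\operatorname{vol}Z_0<\epsilon$. The zone $Z=Z_0$ supports $G$ on $C$. By (8), its failure set lies in $V\cup V_0\cup\dots\cup V_{k-1}$. ∎

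We can now state the main results. Theorem 1 identifies the plants for which zones enforce every specification, and Theorem 2 quantifies the required resolution. Theorems 3 and 4 concern the closed loop.

**Theorem 1.** *Suppose that Assumptions 1–3 hold, and let $\mu$ be a finite measure on $\mathbb X_e$. The following statements are equivalent.*

*(i) For every specification $G$ and every $\epsilon>0$, some zone $Z$ supports $G$ and satisfies $\mu(E(Z,G))<\epsilon$.*

*(ii) $\mu(S)=0$.*

*When they hold, $Z$ can be chosen as a finite union of cells.*

*Proof.* Proposition 4 shows that (ii) implies (i), with a finite union of cells.

Suppose that $\mu(S)>0$. Let $\mathcal R$ be the set of ordered couples $(e,e')$ of distinct overlapping safe pairs with interior inputs. The map $(e,e')\mapsto p(e)$ sends $\mathcal R$ onto $S$. Since $\mathcal R$ has a countable base, there is a couple $(e_0,e_0')$ all of whose open neighborhoods in $\mathcal R$ have images of positive measure.

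Take coordinates $(a,b)$ centered at the common successor, with $b$ along the common tangent plane. The analytic implicit function theorem gives representations

$$F(x,v(x,b))=(g(x,b),b),\qquad F(x',v'(x',b))=(g'(x',b),b)$$

near $e_0$ and $e_0'$. Here $x$ and $x'$ range over compact neighborhoods $V$ and $V'$ in $\mathbb X_e$, and $b$ ranges over the closure of an open ball $\Delta$ about zero. Put

$$Q=\{(x,v(x,b)):x\in V,\ b\in\overline\Delta\},\qquad Q'=\{(x',v'(x',b)):x'\in V',\ b\in\Delta\}.$$

If the neighborhoods are small, then $Q$ and $Q'$ are disjoint subsets of $\mathbb A$, and every state of $V$ has a safe pair outside $Q$. The set $Q$ is compact and $Q'$ is open in $V'\times\mathbb U$. Hence

$$G=\{(x,u)\in\mathbb A\setminus Q:\ x\notin V'\ \text{or}\ (x,u)\in Q'\}$$

is a specification.

Consider a couple in $\mathcal R$ close to $(e_0,e_0')$, with states $x$ and $x'$. The functions $g(x,\cdot)$ and $g'(x',\cdot)$ agree on an open set, and hence on all of $\Delta$. Any zone supporting $G$ contains $(g'(x',b),b)$ for some $b\in\Delta$. This point is also the successor of the excluded pair $(x,v(x,b))$, so $x\in E(Z,G)$. Thus the failure sets of all supporting zones contain one fixed set of positive measure, and (i) fails. ∎

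**Theorem 2.** *Suppose that Assumptions 1–3 hold and that the plant is twisting.*

*(a) For every specification $G$ there is a constant $c$ such that, for all small $r$, some zone made of $r$-cells supports $G$ and satisfies $\operatorname{vol}E(Z,G)\le c/\log(1/r)$.*

*(b) Let $n_u=n_x-1$, and let $\kappa$ be a continuous safe feedback law. Suppose that there are $x_0,x_1\in\operatorname{int}\mathbb X_e$ and $u_1\in\operatorname{int}\mathbb U$ with*

$$F(x_1,u_1)=F(x_0,\kappa(x_0)),\qquad u_1\ne\kappa(x_1).\tag{10}$$

*Then there is $c'>0$ such that, for all small $\eta$ and $r$, every zone made of $r$-cells that supports $G_{\kappa,\eta}$ satisfies $\operatorname{vol}E(Z,G_{\kappa,\eta})\ge c'/\log(1/r)$.*

*Proof.* For (a), take $G'$, $B$ and $\Omega'$ as in (8), with $C=\mathbb X_e$. Injectivity of $F_1$ gives $F_1(G')\cap F_1(B)=\emptyset$. Apply Proposition 3 with $k=0$ and normalized volume.

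For (b), note that near any safe pair the reachable surfaces are graphs $a=g(x,b)$ with $a\in\mathbb R$. In these coordinates, $F_1$ is an immersion exactly when

$$\partial_x(g,\nabla_bg)\quad\text{is nonsingular}.\tag{11}$$

In particular, $\partial_xg\ne0$. There is therefore a direction $\xi$ for which $(t,u)\mapsto F(x_0+t\xi,u)$ is bi-Lipschitz near $(0,\kappa(x_0))$.

Let $Z$ support $G_{\kappa,\eta}$. Fix a small $t_0>0$ and a large constant $L$, and put $q=\lfloor t_0/(Lr)\rfloor$. For $i=1,\dots,q$, the zone contains a successor of $x_0+iLr\xi$ produced by an input within $\eta$ of the feedback value. Let $z_i$ be the center of a cell of $Z$ containing this successor. The bi-Lipschitz property gives

$$|z_i-z_j|\ge4r|i-j|.\tag{12}$$

By taking $t_0$, $\eta$ and $r$ small, we place all $z_i$ in any prescribed neighborhood of the common successor in (10).

Now use the graph representation near $(x_1,u_1)$, in orthonormal coordinates with $g(x_1,0)=0$ and $\nabla_bg(x_1,0)=0$. Write $z_i=(a_i,b_i)$. Fix a small ball $V\subset\mathbb X_e$ about $x_1$. For $x\in V$ and small $b$, we have $|\nabla_bg|\le1$, and the corresponding inputs lie in $\mathbb U$ at a distance from $\kappa(x)$ that is bounded below. For small $\eta$, it follows that

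$$T_i=\{x\in V:|g(x,b_i)-a_i|\le r/2\}\subset E(Z,G_{\kappa,\eta}).$$

Since $\partial_xg\ne0$, the volume of $T_i$ is comparable to $r$.

Suppose that $i\ne j$ and $T_i\cap T_j\ne\emptyset$. Then $|a_i-a_j|\le r+|b_i-b_j|$, and (12) gives $|b_i-b_j|\ge r|i-j|$. Consider the map

$$\Theta(x)=\Big(g(x,b_i),\ \int_0^1\nabla_bg(x,b_i+t(b_j-b_i))\,dt\Big).$$

Its Jacobian on $V$ is uniformly close to the invertible matrix (11) at $(x_1,0)$, so $\Theta$ is bi-Lipschitz with uniform constants. It maps $T_i\cap T_j$ into

$$\{(a,\omega):|a-a_i|\le r/2,\ |\omega|\le1,\ |\omega^\top(b_j-b_i)-(a_j-a_i)|\le r\}.$$

Therefore $\operatorname{vol}(T_i\cap T_j)=O(r/|i-j|)$. By the Cauchy–Schwarz inequality,

$$\operatorname{vol}\bigcup_iT_i\ \ge\ \frac{\big(\sum_i\operatorname{vol}T_i\big)^2}{\sum_{i,j}\operatorname{vol}(T_i\cap T_j)}\ \ge\ c''\frac{(qr)^2}{qr\log q}\ \ge\ \frac{c'}{\log(1/r)}.\qquad∎$$

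**Remark 2.** Condition (10) holds if $\kappa$ is continuously differentiable near an interior state $x_0$, takes an interior value there, and gives a nonsingular nominal closed-loop Jacobian. Indeed, the fiber of $F$ through $(x_0,\kappa(x_0))$ then has dimension $n_u$ and locally meets the graph of $\kappa$ at one point. In the setting of Theorem 2(b), a failure volume $\epsilon$ is thus achieved with, and requires, cells of side $\exp(-\Theta(1/\epsilon))$.

**Theorem 3.** *Suppose that Assumptions 1–4 hold and $\operatorname{vol}S=0$. For every specification $G$ and every $\epsilon>0$, there are a zone $Z\ni x_s$ consisting of finitely many cubes, a number $\sigma>0$ and a compact set $E$ with $\operatorname{vol}E<\epsilon$ that have the following property. For every continuous economic cost, and all horizons and weights satisfying*

$$N\ge N_1+n_x+1,\qquad c_1\sigma+c_2\sigma^2>N\Big(\max_{\mathbb X\times\mathbb U}\ell_e-\min_{\mathbb X\times\mathbb U}\ell_e\Big),\tag{13}$$

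*(a) problem (4) has a solution at every $x\in\mathbb X_e$, and every optimal first input is safe;*

*(b) every optimal first input $u$ at $x\in\mathbb X_e\setminus E$ satisfies $(x,u)\in G$.*

*In particular, a closed-loop trajectory starting in $\mathbb X_e$ remains there for every disturbance sequence.*

*Proof.* We enlarge an enforcing zone so that it contains nominal paths to $x_s$, while changing its failure set very little. Put $\epsilon'=\epsilon/(2N_1+2)$.

By Assumption 4, $F^{-1}(x_s)$ lies in a manifold of dimension $n_u<n_x$, so its projection has zero volume. By compactness, a sufficiently small closed cube $Q\subset O$ centered at $x_s$ satisfies $\operatorname{vol}p(F^{-1}(Q))<\epsilon'$.

Controllability and the implicit function theorem give an open neighborhood $O_0\subset Q$ of $x_s$ whose points can be steered to $x_s$ in $n_x$ steps within $Q$. Define the open sets

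$$O_{j+1}=\{z\in O:F(z,u)\in O_j\text{ for some }u\in\mathbb U\}.$$

Assumption 4 gives $O_{N_1}=O$.

By Proposition 4, choose a zone $Z_{N_1}$ that supports $G$ and whose volume and failure volume are both less than $\epsilon'$. Suppose that $Z_{j+1}\subset O_{j+1}$ has been constructed with volume less than $\epsilon'$. Choose an open set $V_j$ with $Z_{j+1}\subset V_j\subset O$ and $\operatorname{vol}V_j<\epsilon'$. Apply Proposition 4 with $C=Z_{j+1}$ and $\Omega=O_j$ to the open set

$$\{(x,u)\in V_j\times\mathbb U:F(x,u)\in O_j\}.$$

We obtain $Z_j\subset O_j$, of volume less than $\epsilon'$, that can be reached in one step from every point of $Z_{j+1}$. A state that can reach $Z_j$ belongs to $V_j$ or to the new failure set. Hence $\operatorname{vol}p(F^{-1}(Z_j))<2\epsilon'$.

Set $Z=Q\cup Z_0\cup\dots\cup Z_{N_1}$. Adding the bounds gives $\operatorname{vol}E(Z,G)<\epsilon$. Let $Z^\sigma$ be the closed Euclidean $\sigma$-neighborhood of $Z$. By compactness, $E(Z^\sigma,G)$ decreases to $E(Z,G)$ as $\sigma\downarrow0$. Fix $\sigma>0$ such that $Z^\sigma\subset O$ and $E=E(Z^\sigma,G)$ has volume less than $\epsilon$. None of these choices involves $\ell_e$ or $N$.

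From any $x\in\mathbb X_e$, there is a nominal path that passes through $Z_{N_1},\dots,Z_0$, moves within $Q$ to $x_s$, and then rests there. By (13), it is feasible for (4), and it incurs no zone penalty after time zero. A minimizer exists by compactness. Comparing its cost with that of this path gives

$$\ell_z(z(1))\le N(\max\ell_e-\min\ell_e)<c_1\sigma+c_2\sigma^2.$$

Therefore $z(1)\in Z^\sigma\subset O$. This proves (a), and (b) follows from the definition of $E$. ∎

**Theorem 4.** *Suppose that Assumptions 1–5 hold and $\operatorname{vol}S=0$. Let $\epsilon>0$.*

*(a) For every safe Borel feedback law $\kappa$, there are a zone and a number $\sigma>0$ such that, for every continuous $\ell_e$ and all parameters satisfying (13),*

$$\Pr\{|u(n)-\kappa(x(n))|\ge\epsilon\}\le\epsilon\qquad\text{for all }n\ge1,\ x(0)\in\mathbb X_e.$$

*(b) For every continuous $\ell_e$, there are a zone and a number $\sigma>0$ such that, for all parameters satisfying (13), the EMPC achieves $J\le J^*+\epsilon$.*

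*In both cases the EMPC is safe at every state of $\mathbb X_e$.*

*Proof.* Under any safe controller, Assumption 5 gives

$$\Pr\{x(n)\in Y\}\le\Lambda\operatorname{vol}Y\qquad\text{for all Borel sets }Y\text{ and all }n\ge1.\tag{14}$$

For (a), Lusin's theorem gives a compact set $C$ on which $\kappa$ is continuous, with $\operatorname{vol}(\mathbb X_e\setminus C)<\epsilon/(2\Lambda)$. The set

$$\{(x,u)\in\mathbb A:x\notin C\ \text{or}\ |u-\kappa(x)|<\epsilon\}$$

is a specification. Apply Theorem 3 with failure volume less than $\epsilon/(2\Lambda)$, and use (14).

For (b), define, for a bounded upper semicontinuous function $\psi$ on $\mathbb X_e$,

$$q_\psi(x,u)=\ell_e(x,u)+\mathbb E\,\psi(f(x,u,w)),\qquad(\mathcal T\psi)(x)=\inf_{u:(x,u)\in\mathbb A}q_\psi(x,u).$$

Fatou's lemma shows that $q_\psi$ is upper semicontinuous. So is $\mathcal T\psi$, because $\{\mathcal T\psi<t\}=p(\{q_\psi<t\})$ is open.

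Put $W_k=\mathcal T^k0$ and $\bar J=J^*+\epsilon/3$. By backward induction, $W_k$ is a lower bound on the expected $k$-step cost of every safe causal controller. Hence $W_T\le T\bar J$ on $\mathbb X_e$ for some $T\ge1$. Following a standard construction for monotone homogeneous maps (see [17]), set

$$\psi=\min_{0\le k<T}(W_k-k\bar J).$$

This function is bounded and upper semicontinuous. Since $W_T-T\bar J\le0=W_0$,

$$\mathcal T\psi\le\bar J+\min_{1\le k\le T}(W_k-k\bar J)\le\bar J+\psi.$$

Given $\epsilon'>0$, choose a compact set $C$ on which $\psi$ is continuous, with $\operatorname{vol}(\mathbb X_e\setminus C)<\epsilon'$. Then

$$G=\{(x,u)\in\mathbb A:x\notin C\ \text{or}\ q_\psi(x,u)<\psi(x)+\bar J+\epsilon/3\}$$

is a specification. Apply Theorem 3 with failure volume less than $\epsilon'$, and put $M=\sup_{\mathbb A}|q_\psi-\psi-\bar J|$. By (14), for $n\ge1$,

$$\mathbb E\big[\ell_e(x(n),u(n))+\psi(x(n+1))-\psi(x(n))\big]\le\bar J+\epsilon/3+2\Lambda M\epsilon'.$$

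Take $\epsilon'$ so small that the last term is at most $\epsilon/3$. Summing over $n$ and using the boundedness of $\psi$ gives $J\le J^*+\epsilon$. ∎

## 5 Illustrative example

In this section we check the criterion on the stirred tank reactor of [2]. We describe the process, treat its exactly sampled model, and compare it with the Euler model.

### 5.1 Process description

With the parameter values of [2], the nominal balances for the concentration $C_A$ and the temperature $T$ are

$$\dot C_A=1-C_A-k(T)C_A,\qquad\dot T=350-T+\gamma k(T)C_A+\beta(u-T),\tag{15}$$

where $k(T)=7.2\times10^{10}e^{-8750/T}$, $\gamma=50000/239$ and $\beta=500/239$. The coolant temperature $u$ lies in $\mathbb U=[285,315]$, the state constraint is $\mathbb X=[0,1]\times[345,355]$, and the target temperatures are $348\le T\le352$. The step size is $h=0.1$. The discretization method is not specified in [2], and it turns out to decide the answer.

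### 5.2 Effect of exact sampling

**Proposition 5.** *Let $F$ be the time-$h$ flow of (15) with constant input. If $O\subset[0.35,0.65]\times[348,352]$, then Assumption 3 holds and the plant is twisting.*

*Proof.* The flow is analytic and invertible in $x$, so safe pairs can be parametrized by the endpoint $z$ and the input $u$. Let $Y(z,u)$ be $\partial_uF$ in these variables. It suffices to show, for $z$ in the stated box and all $u\in\mathbb U$, that the temperature component $Y_T$ is positive and that $\det(Y,\partial_uY)\ne0$. The slope $Y_C/Y_T$ then has a nonzero derivative on the interval $\mathbb U$, so $F_1$ is an injective immersion.

*Enclosure.* We claim that the trajectory ending at $z$ stays in $R=[0.25,0.82]\times[330,361]$ during the sampling interval. On this temperature range, $k$ is increasing and convex, with

$$0.9999<k(350)<1,\quad k'(350)>0.0714,\quad k(361)<2.15,\quad k'(361)<0.144.$$

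In reversed time $\tau$, the following bounds hold within $R$. First, $-1<dC_A/d\tau<1.6$. Next, for $T\ge350$,

$$\frac{dT}{d\tau}\le65\beta-0.25\gamma k(350)+\big(1+\beta-0.25\gamma k'(350)\big)(T-350)<84.$$

Finally, for $T\le350$, we have $dT/d\tau\ge-20+15\beta-0.82\gamma>-170$. These bounds exclude an exit from $R$ within time $0.1$.

With $\alpha=\gamma k'C_A$, we have on $R$

$$0<\alpha<25,\qquad k,\beta<2.15,\qquad C_A\frac{k''}{k'}=C_A\Big(\frac{8750}{T^2}-\frac2T\Big)>0.015>\frac2\gamma.\tag{16}$$

*A cone for the variations.* Let $\Phi(s,t)$ be the transition matrix of the variational equation, and let $e=(0,\beta)^\top$. For the solution $(\delta C_A,\delta T)=\Phi(s,t)e$, the ratio $q=\gamma\,\delta C_A/\delta T$ vanishes at $s=t$ and satisfies

$$\dot q=-(\alpha+kq)(1+q)+\beta q.$$

Forward in time, $q\le0$, and $\dot q\ge-25(1+q)+2.15q$ as long as $q\ge-1$. Backward in time, $q\ge0$ and $-\dot q\le(25+2.15q)(1+q)$. Integration shows that reaching $-1$ forward, or $+\infty$ backward, takes at least $\log(25/2.15)/22.85>0.107>h$. The component $\delta T$ cannot vanish while $q$ is bounded. Hence, for all $s,t\in[0,h]$, the vector $\Phi(s,t)e$ lies in the convex cone

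$$\mathcal C=\{y:y_T>0,\ \gamma y_C+y_T>0\}.$$

For $0<s<h$, this cone therefore contains

$$\zeta(s)=\int_0^s\Phi(s,t)e\,dt,\qquad\xi(s)=\int_s^h\Phi(s,t)e\,dt.$$

It also contains $Y=\zeta(h)=\Phi(h,s)(\zeta(s)+\xi(s))$, so $Y_T>0$.

*The sign of the twist.* With the endpoint fixed, the derivative of the state at time $s$ with respect to $u$ is $-\xi(s)$. The only nonlinear term of (15) is $\chi k(T)C_A$, where $\chi=(-1,\gamma)^\top$. Differentiating the variational equation for $\zeta$ gives

$$\partial_uY=-\int_0^h\omega(s)\Phi(h,s)\chi\,ds,\qquad\omega=k''C_A\xi_T\zeta_T+k'(\xi_C\zeta_T+\xi_T\zeta_C).$$

The cone property and (16) imply $\omega>k'\xi_T\zeta_T(C_Ak''/k'-2/\gamma)>0$. Also, $\det(y,\chi)=\gamma y_C+y_T>0$ on $\mathcal C$. Consequently,

$$\det(Y,\partial_uY)=-\int_0^h\omega(s)\det\Phi(h,s)\,\det(\zeta(s)+\xi(s),\chi)\,ds<0.\qquad∎$$

The remaining assumptions can be met as follows. The steady state at $T=350$ has $C_A\approx0.5$ and $u\approx300$. Its continuous-time linearization is controllable and has real eigenvalues, so the sampled linearization is controllable.

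Choose a stabilizing linear feedback and a quadratic norm in which the nominal closed loop contracts toward $x_s$, locally, by a factor $\lambda<1$. Let $\mathbb X_e$ be a closed ball of small radius $\rho$ about $x_s$ in this norm. Let $O$ be the concentric open ball of radius $(1+\lambda)\rho/2$. Contraction, local controllability and invertibility of $\partial_xF$ give Assumption 4. Assumptions 2 and 5 hold for sufficiently small additive i.i.d. disturbances with bounded density. Theorems 1–4 then apply to the reactor.

### 5.3 Comparison with the Euler model

Under the explicit Euler discretization, the next concentration is $C_A+h(1-C_A-k(T)C_A)$, which does not depend on $u$. The reachable curves are thus segments parallel to the temperature axis. The next concentration has a nonzero gradient on $\mathbb X$, and nearby states on one of its level curves have overlapping segments.

Every state in $\operatorname{int}\mathbb X_e$ is therefore shared. By Theorem 1, for any $\mathbb X_e$ and $O$ satisfying Assumption 2, there is a specification whose failure volume is bounded away from zero over all supporting zones. The exactly sampled model avoids this obstruction through the curvature of the Arrhenius term acting within one sampling interval.

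## 6 Concluding remarks

For real-analytic plants with independent inputs, fewer inputs than states and an invariance margin, overlap of reachable surfaces is the only obstruction to enforcing specifications through the tracked zone. When almost no state is shared and Assumptions 4 and 5 hold, the nominal EMPC of [2] can approach the best safe causal average cost through the choice of its zone, given a sufficiently long horizon and large weights.

These results describe the limits of zone design and do not provide a practical tuning method. The zones are highly nonconvex, the analysis assumes global solutions of (4), and Theorem 2(b) shows that exponentially small cells can be unavoidable.

Two questions remain open. The first is the exact resolution rate when $n_x-n_u\ge2$ or when higher lifts are needed. The second concerns plants with shared states, including linear plants. For them, Theorem 1 rules out enforcing all specifications through membership in a zone, but it does not rule out a zone and finite weights that are near-optimal for one particular economic cost.

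## References

[1] S. Liu and J. Liu, "Economic model predictive control with zone tracking," *Mathematics*, vol. 6, no. 5, art. 65, 2018.

[2] B. Decardi-Nelson and J. Liu, "Robust economic model predictive control with zone tracking," arXiv:2109.09810, 2021.

[3] B. Decardi-Nelson and J. Liu, "Robust economic MPC of the absorption column in post-combustion carbon capture through zone tracking," arXiv:2201.01814, 2022.

[4] Z. Huang, J. Liu, and B. Huang, "Robust MPC with zone tracking," arXiv:2305.11385, 2023.

[5] S. Gros and M. Zanon, "Data-driven economic NMPC using reinforcement learning," *IEEE Trans. Automat. Control*, vol. 65, no. 2, pp. 636–648, 2020.

[6] A. B. Kordabad, M. Zanon, and S. Gros, "Equivalence of optimality criteria for Markov decision process and model predictive control," arXiv:2210.04302, 2022.

[7] A. S. Anand, A. B. Kordabad, M. Zanon, and S. Gros, "Optimality conditions for model predictive control: Rethinking predictive model design," arXiv:2412.18268, 2024.

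[8] R. O. Davies, "On accessibility of plane sets and differentiation of functions of two real variables," *Proc. Cambridge Philos. Soc.*, vol. 48, pp. 215–232, 1952.

[9] K. J. Falconer, "Sets with prescribed projections and Nikodym sets," *Proc. London Math. Soc.*, vol. 53, pp. 48–64, 1986.

[10] M. Csörnyei, "How to make Davies' theorem visible," *Bull. London Math. Soc.*, vol. 33, pp. 59–66, 2001.

[11] A. Chang, A. McDonald, and K. Taylor, "Prescribed projections and efficient coverings by curves in the plane," arXiv:2310.08776, 2023.

[12] A. Chang, R. Fraser, A. McDonald, M. Meyer, and K. Taylor, "Prescribed projections for a general class of maps and efficient covering by variable plane curves," arXiv:2609.31602, 2026.

[13] A. Chang, M. Chen, S. Guo, M. Shen, T. Yang, and J. Zahl, "On planar Nikodym-type sets," arXiv:2609.39217, 2026.

[14] I. Łaba, A. McDonald, and K. Taylor, "Favard length and generalized projections," arXiv:2607.28793, 2026.

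[15] A. Córdoba, "The Kakeya maximal function and the spherical summation multipliers," *Amer. J. Math.*, vol. 99, pp. 1–22, 1977.

[16] U. Keich, "On $L^p$ bounds for Kakeya's maximal function and the Minkowski dimension in $\mathbb R^2$," *Bull. London Math. Soc.*, vol. 31, pp. 213–221, 1999.

[17] S. Gaubert and J. Gunawardena, "The Perron–Frobenius theorem for homogeneous, monotone functions," *Trans. Amer. Math. Soc.*, vol. 356, pp. 4931–4950, 2004.
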